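# Sequential well-posedness of convex cone-valued problems and the Banach–Saks index

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when well-posedness of a locally convex cone-valued problem can be tested by sequences. The objectives are convex, continuous for the upper topology, and defined on convex subsets of a separable infinite-dimensional Banach space $E$. Sequences suffice if the cone has a neighborhood base of cardinality less than a cardinal $\mathfrak p_{\beta(E)}$, which depends only on a Banach–Saks index $\beta(E)$. On every such space, a problem with $\mathfrak p_{\beta(E)}$ convex Lipschitz criteria shows that the bound is exact. The cardinals attached to different indices are consistently different. In particular, it is consistent with ZFC that, for $\aleph_1$ continuous convex criteria, sequences suffice on $\ell_1$ and on Tsirelson's space but not on $\ell_2$.

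**Keywords** Locally convex cones · Well-posedness · Scalarization · Schreier families · Pseudo-intersection number

**Mathematics Subject Classification** 49K40 · 46N10 · 46B20 · 03E17 · 03E35

## 1 Introduction

Pointwise well-posedness for functions with values in a locally convex cone $(\mathcal P,\mathcal V)$ was introduced and studied by Azizi Mayvan and Motallebi [4,5]; for the vector case see [10]. The definition in [5] uses minimizing nets, whereas the scalarization theorems there concern minimizing sequences. The two notions agree if $\mathcal V$ has a bounded element, that is, a one-element base [5, Remark 2.3]. For convex problems on closed convex subsets of $\mathbb R^n$, well-posedness is obtained without any restriction on $\mathcal V$ [5, Theorem 2.3]. Moreover, one Tykhonov well-posed scalarization guarantees sequential well-posedness [5, Theorem 3.7].

The purpose of this paper is to find the exact limit of these results for convex, upper continuous objectives on a separable infinite-dimensional Banach space $E$. In Section 2, we introduce cardinals $\mathfrak p_\beta$, the first of which is the pseudo-intersection number $\mathfrak p$. In Section 3, we prove in ZFC that $\mathfrak p_{\beta(E)}$ is the least size of a base for which the two notions of well-posedness can differ. It is also the least uncountable number of scalarizations that a problem can require. In Section 4, we show that $\mathfrak p_\xi<\mathfrak p_{\xi+1}$ is consistent for every countable $\xi\ge1$.

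The use of $\mathfrak p$ to replace nets by sequences is classical; see [3] for an application to convex combinations. Durea and Florea [11] separated cone-compactness from its sequential version in a nonseparable space. Convex versions of $\mathfrak p$, defined by measures with arbitrary finite supports, were studied by Borodulin-Nadzieja and Farkas [9]. We restrict the supports to Schreier families, and show that the resulting hierarchy corresponds to the summability hierarchy of Argyros, Mercourakis and Tsarpalias [2]. For other work on Schreier families and cardinal invariants, see [8].

We follow the terminology of [5]. A set $\mathcal U\subseteq\mathcal V$ is a *base* if each $v\in\mathcal V$ dominates a positive multiple of a member of $\mathcal U$. Throughout, $E$ is a separable infinite-dimensional real Banach space. A *convex problem on $E$* consists of a convex set $X\subseteq E$, a convex function $f:X\to\mathcal P$ that is continuous for the upper topology, and a minimal solution $\hat x$ of $(X,f,\le)$. Its scalarizations are

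$$g_v(x)=\varphi_{v,f(\hat x)}(f(x))=\inf\{t>0: f(x)\le f(\hat x)+tv\},\qquad v\in\mathcal V.$$

By [5, Theorem 3.1], each $g_v:X\to[0,+\infty]$ is convex, $g_v(\hat x)=0$, and the sets $\{g_v<t\}$ are open in $X$.

A net $(x_i)$ is *minimizing* if $f(x_i)\to f(\hat x)$ in the upper topology. Equivalently, $g_v(x_i)\to0$ for all $v$ in a base. The problem is *well-posed* if every minimizing net converges in norm to $\hat x$, and *sequentially well-posed* if every minimizing sequence does.

For a set $J$, we order $\overline{\mathbb R}^J$ coordinatewise. Its neighborhoods are the functions equal to some $\varepsilon>0$ on a finite set and to $+\infty$ elsewhere. This is a full locally convex cone containing $\mathbb R^J$. For infinite $J$, it has a base of cardinality $|J|$.

## 2 Filters and Schreier families

In this section, we define the cardinals $\mathfrak p_\beta$ and prove three lemmas about them.

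Let $\mathbb N=\{1,2,\dots\}$. For each countable limit ordinal $\lambda$, fix ordinals $\lambda_n<\lambda$ increasing to $\lambda$. The *Schreier families* [1] all contain $\emptyset$, and their other members are given by the following rules:

- $\mathcal S_0$ consists of the singletons.
- $\mathcal S_{\eta+1}$ consists of the unions of successive sets $s_1<\dots<s_n$ in $\mathcal S_\eta$ with $n\le\min s_1$.
- $\mathcal S_\lambda$ consists of the sets $s$ that belong to $\mathcal S_{\lambda_n}$ for some $n\le\min s$.

A family of finite sets is *hereditary* if it is closed under subsets. If it also has no infinite chain, we write $\operatorname{rk}\sigma$ for the rank of its member $\sigma$ under end-extension, so that proper end-extensions have smaller rank.

We use the following standard facts [1,14]. The family $\mathcal S_\xi$ is hereditary, compact in $2^{\mathbb N}$, and *spreading*, that is, closed under moving elements to the right. In it, $\operatorname{rk}\emptyset=\omega^\xi$. If $\eta<\xi$, all members of $\mathcal S_\eta$ with sufficiently large minimum belong to $\mathcal S_\xi$. For a family $\mathcal S$, put $\mathcal S[M]=\{s\in\mathcal S:s\subseteq M\}$.

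All filters are proper and contain the cofinite sets. A set is *$\mathcal F$-positive* if it meets every member of the filter $\mathcal F$. A *measure* is a finitely supported probability measure on $\mathbb N$. We write $\mu_k\to\mathcal F$ if $\mu_k(A)\to1$ for all $A\in\mathcal F$.

**Definition 2.1** For $1\le\beta<\omega_1$, let $\Lambda(\beta)=\{\mathcal S_\xi:\xi<\beta\}$. Let $\Lambda(\infty)=\{[\mathbb N]^{<\omega}\}$, where $\infty$ exceeds every countable ordinal. A *$\beta$-sequence* is a sequence of measures whose supports all belong to one family in $\Lambda(\beta)$. The cardinal $\mathfrak p_\beta$ is the least size of a base of a filter on $\mathbb N$ to which no $\beta$-sequence converges.

A $1$-sequence consists of point masses, so $\mathfrak p_1=\mathfrak p\ge\aleph_1$.

*Remark 2.1* If $\mu_k\to\mathcal F$ and $\inf_k\mu_k(B_k)>0$, then the conditional measures $\mu_k(\,\cdot\mid B_k)$ converge to $\mathcal F$. Thus, after passing to a subsequence and conditioning, we may assume that $\operatorname{supp}\mu_k\subseteq A_k$ for prescribed sets $A_k\in\mathcal F$. These sets may be chosen recursively. Both operations preserve $\beta$-sequences.

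Let $\operatorname{cov}(\mathcal M)$ be the covering number of the meager ideal. We need two facts about it [6, Section 2.4]. First, in a countable partial order, fewer than $\operatorname{cov}(\mathcal M)$ dense sets can be met by a single generic filter. Second, there is $H\subseteq\mathbb N^{\mathbb N}$ of size $\operatorname{cov}(\mathcal M)$ such that no function agrees infinitely often with every $h\in H$.

**Lemma 2.1** *If $\beta\le\beta'$, then $\mathfrak p\le\mathfrak p_\beta\le\mathfrak p_{\beta'}\le\mathfrak p_\infty\le\operatorname{cov}(\mathcal M)$.*

*Proof* Only the last inequality needs proof. Take $H$ as above, and disjoint sets $J_n\subseteq\mathbb N$ with $|J_n|=2^{n+1}$. Consider the countable set of functions $z$ with finite nonempty domain in $\mathbb N$ and with $z(n)\in\mathbb N^{J_n}$. The sets

$$A_{h,j}=\{z:\min\operatorname{dom}z\ge j,\ z(n)=h|_{J_n}\text{ for some }n\},\qquad h\in H,\ j\in\mathbb N,$$

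generate a filter $\mathcal F$ on this set, with a base of size at most $|H|$.

Suppose that $\mu_k\to\mathcal F$. By Remark 2.1, we may assume that the finite sets $N_k=\bigcup\{\operatorname{dom}z:z\in\operatorname{supp}\mu_k\}$ are disjoint. For $n\in N_k$, the set

$$L_n=\{y\in\mathbb N^{J_n}:\mu_k\{z:z(n)=y\}\ge2^{-n-1}\}$$

has at most $|J_n|$ elements. Hence there is $g\in\mathbb N^{\mathbb N}$ that, for every such $n$, agrees with each $y\in L_n$ at some point of $J_n$. Whenever $\mu_k(A_{h,1})>1/2$, there is $n\in N_k$ with $h|_{J_n}\in L_n$. So $g$ agrees infinitely often with every $h\in H$, a contradiction. □

**Lemma 2.2** *Let $\mathcal F$ have a base of size less than $\operatorname{cov}(\mathcal M)$. Let $\mathcal D$ be a Borel family of infinite sets such that every infinite subset of $\mathbb N$ has a subset in $\mathcal D$. Then some $M\in\mathcal D$ is $\mathcal F$-positive.*

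*Proof* Let $P_1\supseteq P_2\supseteq\cdots$ be positive sets. Order by end-extension the finite sets $s\subseteq P_1$ such that $m'\in P_m$ whenever $m<m'$ belong to $s$. For each member $A$ of the base, the sets meeting $A$ are dense. Meeting all these dense sets gives a positive set that diagonalizes $(P_m)$. Thus the positive sets form a selective coideal.

By Mathias' theorem [13], for each Borel family $\mathcal D$, a selective coideal contains a set $M$ whose infinite subsets are either all in $\mathcal D$ or all outside $\mathcal D$. Our hypothesis excludes the second alternative. □

**Lemma 2.3** *For every $\beta$ and every infinite $M\subseteq\mathbb N$, there is a filter containing $M$, with a base of size $\mathfrak p_\beta$, to which no $\beta$-sequence converges.*

*Proof* Let $e:\mathbb N\to M$ be the increasing enumeration. If $\mathfrak p_\beta=\mathfrak p_\infty$, take the image under $e$ of a filter witnessing $\mathfrak p_\infty$.

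Otherwise $\mathfrak p_\beta<\operatorname{cov}(\mathcal M)$. Let $\mathcal F_0$ witness $\mathfrak p_\beta$. By Lemma 2.2, there is an $\mathcal F_0$-positive set $L$ such that $e(l)\le l'$ for all $l<l'$ in $L$. Let $\mathcal F$ be the image under $e$ of the filter generated by $\mathcal F_0$ and $L$.

Suppose that $\mu_k\to\mathcal F$, with supports in $\mathcal S_\eta$ for some $\eta<\beta$. We may assume that the supports lie in $e(L)$. Pulling back gives measures $\nu_k\to\mathcal F_0$ whose supports $s_k\subseteq L$ satisfy $e(s_k)\in\mathcal S_\eta$. The set $s_k\setminus\{\min s_k\}$ is obtained by moving $e(s_k\setminus\{\max s_k\})$ to the right, so it belongs to $\mathcal S_\eta$. Either this set or $\{\min s_k\}$ has $\nu_k$-measure at least $1/2$. Conditioning gives a $\beta$-sequence converging to $\mathcal F_0$, a contradiction. □

## 3 Scalarization and sequential well-posedness

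In this section, we define the index $\beta(E)$ and prove matching lower and upper bounds.

For unit vectors $(x_n)_{n\in N}$ and a measure $\mu$ on $N$, write $\mu\cdot x=\sum_n\mu(n)x_n$. For $\delta>0$, let $\mathcal G_\delta$ be the hereditary family of finite sets $s\subseteq N$ for which some $x^*\in E^*$ with $\|x^*\|\le1$ satisfies $x^*(x_n)\ge\delta$ for all $n\in s$.

**Definition 3.1** The space $E$ has property $(L_\xi)$ if, for every infinite $N\subseteq\mathbb N$ and all unit vectors $(x_n)_{n\in N}$, there are an infinite $M\subseteq N$ and $\delta>0$ such that

$$\|\mu\cdot x\|\ge\delta\quad\text{whenever }\operatorname{supp}\mu\in\mathcal S_\xi[M].\tag{1}$$

If $E$ has the Schur property, put $\beta(E)=\infty$. Otherwise, $\beta(E)$ is the least $\xi$ for which $(L_\xi)$ fails.

This is a version of the Banach–Saks index of [2], minimized over the normalized sequences in $E$.

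*Remark 3.1*

(i) If $(x_n)$ is not weakly null, a single functional gives $M$ and $\delta$ such that $\|\mu\cdot x\|\ge\delta$ for all measures on $M$. In a Schur space, this applies to every sequence of unit vectors.

(ii) If $E$ is not Schur, then $1\le\beta(E)<\omega_1$. Indeed, $(L_0)$ is trivial. Take a normalized weakly null sequence. By weak$^*$ compactness, each $\mathcal G_{1/j}$ has no infinite chain, so it has countable rank. If $(L_\xi)$ holds, the separation theorem gives $\mathcal S_\xi[M]\subseteq\mathcal G_{1/j}$ for some infinite $M$ and some $j$. Since $\mathcal S_\xi$ is spreading, $\mathcal S_\xi[M]$ has rank at least $\omega^\xi$. This is impossible for large countable $\xi$.

*Example 3.1*

(i) We have $\beta(\ell_1)=\infty$. If $E$ contains $c_0$ or some $\ell_p$ with $1<p<\infty$, then $\beta(E)=1$, since averages of $j$ distinct basis vectors tend uniformly to zero as $j\to\infty$.

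(ii) For $1\le\xi<\omega_1$, let $T_\xi$ be the Tsirelson space of order $\xi$ (see [14]). It is reflexive and has a $1$-unconditional basis. Successive blocks $y_i$ satisfy $\|\sum y_i\|\ge\frac12\sum\|y_i\|$ when the minima of their supports form a member of $\mathcal S_\xi$. We claim that $\xi<\beta(T_\xi)<\omega_1$.

Given weakly null unit vectors $(x_n)_{n\in N}$, choose an infinite $M\subseteq N$ and successive normalized blocks $(y_n)_{n\in M}$ such that $\|x_n-y_n\|<1/6$, and $\min\operatorname{supp}y_{n'}\ge n$ for $n<n'$ in $M$. If $\mu$ has support $s\in\mathcal S_\xi[M]$ and $\theta=\mu(\min s)$, then

$$\|\mu\cdot y\|\ge\max\{\theta,(1-\theta)/2\}\ge1/3.$$

This gives $(L_\xi)$. Removing finitely many points from $M$ gives $(L_\eta)$ for any $\eta<\xi$. The claim follows, and so the index takes uncountably many values.

Call $\mathcal U\subseteq\mathcal V$ a *test set* for a convex problem if every sequence $(z_k)$ in $X$ with $g_v(z_k)\to0$ for all $v\in\mathcal U$ converges to $\hat x$. The hypothesis of [5, Theorem 3.7] says that there is a one-element test set. For a sequentially well-posed problem, every base is a test set.

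**Theorem 3.1** *If a convex problem on $E$ has a test set of cardinality less than $\mathfrak p_{\beta(E)}$, then it is well-posed and has a countable test set.*

*Proof* Put $\beta=\beta(E)$ and let $\mathcal U$ be the given test set. Suppose that some minimizing net frequently has distance at least $\varepsilon>0$ from $\hat x$. Let $\Sigma=\{x\in X:\|x-\hat x\|=\varepsilon\}$. Moving a point towards $\hat x$ does not increase any $g_v$. Hence the relatively open sets

$$O_{K,i}=\{x\in\Sigma:g_v(x)<1/i\text{ for all }v\in K\},\qquad K\subseteq\mathcal U\text{ finite},\ i\in\mathbb N,$$

are nonempty. Let $(y_n)$ list a countable dense subset of $\Sigma$, with each point repeated infinitely often, and put $x_n=(y_n-\hat x)/\varepsilon$. The sets $A_{K,i}=\{n\ge i:y_n\in O_{K,i}\}$ form a base, of size less than $\mathfrak p_\beta$, of a filter $\mathcal F$.

Let $\mathcal D$ consist of the infinite sets $M$ such that, for each $\mathcal S\in\Lambda(\beta)$, there is $j$ with

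$$\|\mu\cdot x\|\ge1/j\quad\text{whenever }\operatorname{supp}\mu\in\mathcal S[M\setminus[1,j]].\tag{2}$$

Condition (2) is closed in $M$ and $\Lambda(\beta)$ is countable, so $\mathcal D$ is Borel. Every infinite set has a subset in $\mathcal D$. For $\beta=\infty$, this is Remark 3.1(i). For countable $\beta$, apply the properties $(L_\xi)$, $\xi<\beta$, one after another and diagonalize.

By Lemmas 2.1 and 2.2, there is an $\mathcal F$-positive $M\in\mathcal D$. Some $\beta$-sequence $(\mu_k)$ converges to the filter generated by $\mathcal F$ and $M$. By (2) and Remark 2.1, we may assume that $\|\mu_k\cdot x\|\ge1/j$ for a fixed $j$. The points

$$z_k=\tfrac12\hat x+\tfrac12\sum_n\mu_k(n)y_n\in X$$

therefore satisfy $\|z_k-\hat x\|\ge\varepsilon/(2j)$.

Fix $v\in\mathcal U$ and $i\in\mathbb N$. Put $A=A_{\{v\},i}$ and $\theta_k=\mu_k(\mathbb N\setminus A)$, so that $\theta_k\to0$. We can write

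$$z_k=\frac12\sum_{n\in A}\mu_k(n)y_n+\frac{1+\theta_k}{2}\,c_k,\qquad c_k=\frac{\hat x+\sum_{n\notin A}\mu_k(n)y_n}{1+\theta_k}\in X.$$

Since $\|c_k-\hat x\|\le\varepsilon\theta_k$, upper continuity gives $g_v(c_k)\to0$. By convexity, $\limsup_k g_v(z_k)\le1/i$. Thus $g_v(z_k)\to0$ for all $v\in\mathcal U$, which contradicts the choice of $\mathcal U$. So the problem is well-posed.

Finally, for each $j$ there is $v_j\in\mathcal V$ such that $f(x)\le f(\hat x)+v_j$ implies $\|x-\hat x\|<1/j$. Otherwise, we could choose a minimizing net indexed by $\mathcal V$ that stays away from $\hat x$. The $v_j$ form a countable test set. □

For the converse, we use two known results.

* (Argyros–Mercourakis–Tsarpalias [2].) Every normalized weakly null sequence has a *convexly unconditional* subsequence. This means that for each $\delta>0$ there is $C(\delta)>0$ such that, if an absolutely convex combination of its terms has norm greater than $\delta$, every change of signs leaves its norm greater than $C(\delta)$.
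* (Gasparis [12].) If $\mathcal G$ and $\mathcal H$ are hereditary families of finite sets, every infinite set has an infinite subset $M$ with $\mathcal G[M]\subseteq\mathcal H$ or $\mathcal H[M]\subseteq\mathcal G$.

A coordinate projection is the average of the identity and a change of signs. Hence, for a convexly unconditional sequence, finitely supported coefficients with $\sum_n|c_k(n)|\le2$, and arbitrary sets $B_k$,

$$\Big\|\sum_n c_k(n)x_n\Big\|\to0\quad\Longrightarrow\quad\Big\|\sum_{n\in B_k}c_k(n)x_n\Big\|\to0.\tag{3}$$

Suppose that $\beta=\beta(E)$ is countable. If $\beta=\eta+1$, let $\mathcal H_j$ consist of the unions of at most $j$ members of $\mathcal S_\eta$. If $\beta$ is a limit, let $\mathcal H_j=\bigcup_{i\le j}\mathcal S_{\beta_i}$. These hereditary families increase with $j$, and each nonempty $s\in\mathcal S_\beta$ belongs to $\mathcal H_{\min s}$.

**Lemma 3.1** *If $\beta=\beta(E)$ is countable, there is a normalized convexly unconditional sequence $(x_n)_{n\in M}$ such that, for every $\delta>0$, some $j$ satisfies $\mathcal G_\delta[M\setminus[1,j]]\subseteq\mathcal H_j$.*

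*Proof* Let $(x_n)_{n\in N}$ witness the failure of $(L_\beta)$. It is weakly null by Remark 3.1(i). After shrinking $N$, without reindexing, it is convexly unconditional and basic, with basis constant $K$. It suffices to prove that, for every $\delta>0$, every infinite $N'\subseteq N$ has an infinite subset $M'$ with $\mathcal G_\delta[M']\subseteq\mathcal H_j$ for some $j$. Diagonalizing over $\delta=1,\frac12,\frac13,\dots$ then gives $M$.

If this fails for $\delta$ and $N'$, Gasparis' theorem gives infinite sets $N'\supseteq M_1\supseteq M_2\supseteq\cdots$ with $\mathcal H_j[M_j]\subseteq\mathcal G_\delta$. Choose $L=\{l_1<l_2<\cdots\}\subseteq N'$ with $l_{i+1}\in M_{l_i}$. Let $\mu$ have support $s\in\mathcal S_\beta[L]$, and put $j=\min s$ and $\theta=\mu(j)$. Then $s\setminus\{j\}\in\mathcal H_j[M_j]\subseteq\mathcal G_\delta$. Consequently,

$$\|\mu\cdot x\|\ge\max\{\delta(1-\theta)-\theta,\ \theta/K\}.$$

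The right side is bounded away from zero for $\theta\in[0,1]$. So (1) holds for $\mathcal S_\beta[L]$ with some positive constant, contrary to the choice of the sequence. □

**Theorem 3.2** *Let $\kappa=\mathfrak p_{\beta(E)}$. There is $f:E\to\mathbb R^\kappa$, with nonnegative convex $1$-Lipschitz coordinates and $f(0)=0$, such that $(E,f,\le)$ is sequentially well-posed but not well-posed at $0$.*

*Proof* Put $\beta=\beta(E)$. If $\beta$ is countable, take $(x_n)_{n\in M}$ from Lemma 3.1. If $E$ is Schur, it contains $\ell_1$ by Rosenthal's theorem [15]. In that case, take $M=\mathbb N$ and a normalized sequence equivalent to the basis of $\ell_1$. In both cases, (3) holds.

Let $\mathcal F$ be given by Lemma 2.3, with a base $\mathcal B$ of $\kappa$ subsets of $M$. Define $f=(f_A)_{A\in\mathcal B}$ by

$$f_A(x)=\operatorname{dist}(x,C_A),\qquad C_A=\operatorname{conv}\big(\{0\}\cup\{x_n:n\in A\}\big).$$

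The coordinates have the stated properties, and $0$ is a minimal solution. The net $(x_{\min A})_{A\in\mathcal B}$, directed by reverse inclusion, is minimizing and consists of unit vectors. So the problem is not well-posed.

Suppose that a minimizing sequence $(y_k)$ does not converge to $0$. Pass to a subsequence bounded away from $0$, and approximate it by points of one fixed $C_A$. We may thus assume that, for some $\delta>0$,

$$y_k=\sum_{n\in M}a_k(n)x_n,\qquad\|y_k\|\ge2\delta,$$

where $a_k\ge0$ is finitely supported and has total mass at most $1$. Let $x_k^*$ be a norm-one functional norming $y_k$, and put

$$s_k=\{n\in\operatorname{supp}a_k:x_k^*(x_n)\ge\delta\}\in\mathcal G_\delta.$$

Then $2\delta\le a_k(s_k)+\delta$, so $a_k(s_k)\ge\delta$.

Fix $A\in\mathcal B$. Since $f_A(y_k)\to0$, there are $b_k\ge0$, finitely supported in $A$ and of mass at most $1$, with $\|\sum_n(a_k(n)-b_k(n))x_n\|\to0$. By (3),

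$$\delta\,a_k(s_k\setminus A)\le\Big\|\sum_{n\in s_k\setminus A}a_k(n)x_n\Big\|\to0.$$

Hence the normalized restrictions $\mu_k$ of $a_k$ to $s_k$ converge to $\mathcal F$. If $\beta=\infty$, this is already a contradiction.

If $\beta$ is countable, Lemma 3.1 and Remark 2.1 allow us to assume that all supports belong to one $\mathcal H_j$. For limit $\beta$, a subsequence has its supports in one $\mathcal S_{\beta_i}$. For $\beta=\eta+1$, each $\mu_k$ gives mass at least $1/j$ to a member of $\mathcal S_\eta$, and we condition on that member. In either case, a $\beta$-sequence converges to $\mathcal F$, a contradiction. □

**Corollary 3.1** *Each of the following cardinals equals $\mathfrak p_{\beta(E)}$:*

(a) *the least size of a base of $\mathcal V$, over all convex problems on $E$ that are sequentially well-posed but not well-posed;*

(b) *the least uncountable cardinal that is the minimum size of a test set for some convex problem on $E$.*

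*Proof* Theorem 3.1 gives both lower bounds. The problem in Theorem 3.2 has a base, and hence a test set, of size $\mathfrak p_{\beta(E)}$. It has no smaller test set because it is not well-posed. □

In particular, the converse of [5, Theorem 3.7] fails for sequential well-posedness on every $E$, even for convex problems and even if countably many scalarizations are allowed.

*Remark 3.2* The hypotheses play the following roles.

(i) The proof of Theorem 3.1 also applies if $X=E$ and the convex function $f$ has bounded values and is continuous for the lower topology. Each $g_v$ is then finite, convex and lower semicontinuous on a Banach space, hence continuous.

(ii) Lower continuity alone does not suffice. Take norm-one functionals $(e_n^*)$ separating the points of $E$, and $J\subseteq(0,1)$ of size $\aleph_1$. For $t\in J$, let $f_t(x)=0$ if $\sum_n t^ne_n^*(x)=0$, and let $f_t(x)=+\infty$ otherwise. Then $f:E\to\overline{\mathbb R}^J$ is convex and lower continuous. Any finitely many $f_t$ vanish at a common unit vector, so the problem is not well-posed at $0$. But only countably many $f_t$ vanish at a given $x\ne0$, so every minimizing sequence is eventually $0$.

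(iii) On the nonseparable space $\ell_2(\omega_1)$, the $\aleph_1$ criteria $\|x|_\alpha\|$, $\alpha<\omega_1$, already separate the two notions, since every sequence has countable total support.

## 4 Separation of the thresholds

Under the continuum hypothesis, all the cardinals $\mathfrak p_\beta$ equal $\aleph_1$. In this section, we show that any two of them can nevertheless differ.

**Theorem 4.1** *Assume $2^{\aleph_1}=\aleph_2$, and let $1\le\xi<\omega_1$. There is a ccc forcing extension in which $\mathfrak p_\xi=\aleph_1$ and $\mathfrak p_{\xi+1}=2^{\aleph_0}=\aleph_2$.*

We add measures supported in $\mathcal S_\xi$ while preserving a filter that admits no $\xi$-sequence. The measures are a variant of the repeated averages of [2]. The preservation scheme follows the approach of Baumgartner and Dordal [7], with a cost estimate in place of their rank argument.

Let $\mathbb S$ be the set of finite increasing sequences in $\mathbb N$. In this section, $u,v,t$ denote its elements, $u\sqsubseteq t$ means that $t$ extends $u$, and $vx$ is $v$ followed by a larger entry $x$. Define weighted *blocks* recursively:

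- A $0$-block is one entry, of weight $1$.
- An $(\eta+1)$-block is an entry $N$ of weight $0$, followed by $N$ $\eta$-blocks whose weights are divided by $N$.
- For limit $\lambda$, a $\lambda$-block is an entry $N$ of weight $0$, followed by a $\lambda_N$-block.

By induction, the weights of a $\xi$-block form a measure with support in $\mathcal S_\xi$, and every infinite increasing sequence splits uniquely into $\xi$-blocks. In this splitting, the weight of the entry following $v$ depends only on $v$. Denote this rational number by $w(v)$. Call $u$ *complete* if it is a concatenation of $\xi$-blocks.

Consider the following game, starting from $u\in\mathbb S$ and an ordinal $\rho$. In each round, Player I names a number, and Player II appends an entry at least that large to the current sequence $v$. Player II may then lower the current ordinal, in which case I pays $w(v)$. Let $\gamma(u,\rho)$ be the infimum of the bounds on the total payment that I can guarantee. It is nondecreasing in $\rho$.

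If $\gamma(u,\rho)<d$, there is $h:\mathbb S\to\mathbb N$ such that

$$w(v)+\gamma(vx,\rho')<d\tag{4}$$

whenever $\rho'<\rho$, $u\sqsubseteq v$, and every entry of $vx$ after $u$ is at least the value of $h$ at the preceding initial segment. To see this, take a strategy guaranteeing a bound less than $d$, and let $h$ record its moves while II has not yet lowered the ordinal.

**Lemma 4.1** *If $u$ is complete and $\rho<\omega^\xi$, then $\gamma(u,\rho)=0$.*

*Proof* We show by induction on $\zeta$ that, within one $\zeta$-block and starting from $\rho<\omega^\zeta$, Player I can keep the payment at most any given $\varepsilon>0$. For $\zeta=0$, the ordinal cannot be lowered. For limit $\zeta$, I demands a first entry $N$ with $\rho<\omega^{\zeta_N}$ and applies the induction hypothesis.

For $\zeta=\eta+1$, choose $k$ with $\rho<\omega^\eta k$, and demand $N>2k/\varepsilon$. At the start of each of the $N$ sub-blocks, write the current ordinal as $\omega^\eta j+\rho'$ with $\rho'<\omega^\eta$. Follow the strategy for $\eta$, $\rho'$ and $\varepsilon/2$ as long as the ordinal is at least $\omega^\eta j$. It falls below that value in at most $k$ sub-blocks, each of total weight $1/N$. The payment is therefore at most $\varepsilon/2+k/N\le\varepsilon$.

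To finish, use the bound $\varepsilon2^{-i}$ in the $i$-th $\xi$-block after $u$. □

Fix a filter $\mathcal F$. A *promise* $a$ is a pair of functions $h_a:\mathbb S\to\mathbb N$ and $A_a:\mathbb S\to\mathcal F$. The *cost* of a step is

$$c_a(v,vx)=\begin{cases}+\infty&\text{if }x<h_a(v),\\ 0&\text{if }x\ge h_a(v)\text{ and }x\in A_a(v),\\ w(v)&\text{otherwise.}\end{cases}$$

For $u\sqsubseteq t$, let $c_a(u,t)$ be the sum of the costs of the steps from $u$ to $t$. A promise $b$ is *stronger* than $a$ if $h_b\ge h_a$ and $A_b\subseteq A_a$ pointwise. In that case, $c_b\ge c_a$. Any finitely many promises have a common strengthening.

The forcing $\mathbb P(\mathcal F)$ consists of the triples $(u,a,r)$, with *stem* $u\in\mathbb S$, promise $a$ and rational $r>0$. The condition $(t,b,r')$ extends $(u,a,r)$ if $u\sqsubseteq t$, $b$ is stronger than $a$, and $c_a(u,t)+r'\le r$.

Finitely many conditions with the same stem have a common extension, so the forcing is $\sigma$-centered. Also,

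$$c_a(u,t)<r\quad\Longrightarrow\quad(u,a,r)\text{ is compatible with every condition with stem }t.\tag{5}$$

Every stem extends at zero cost to arbitrarily long complete stems. The generic sequence thus splits into $\xi$-blocks, which give measures $\mu_k$ with supports in $\mathcal S_\xi$. For $A\in\mathcal F$, the conditions with $A_a(v)\subseteq A$ for all $v$ are dense. They force $\sum_k\mu_k(\mathbb N\setminus A)<\infty$. Hence $\mu_k\to\mathcal F$.

Call a family $Y$ of nonempty finite sets *escaping* if the minima of its members are unbounded. A set $T\subseteq\mathbb N$ *avoids* $Y$ if it is disjoint from some member of $Y$.

**Lemma 4.2** *Let $\eta<\xi$, and let $\dot Y$ be a $\mathbb P(\mathcal F)$-name for an escaping subfamily of $\mathcal S_\eta$. There is a countable collection $\mathcal Y$ of escaping subfamilies of $\mathcal S_\eta$ such that every ground-model set $T$ avoiding all members of $\mathcal Y$ is forced to avoid $\dot Y$.*

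*Proof* Let $R$ consist of the pairs $(t,\tau)$ such that some condition with stem $t$ forces $\tau\in\dot Y$. For $C\subseteq\mathcal S_\eta$ and $\sigma\in\mathcal S_\eta$, define

$$\Phi(u,C)=\sup_a\ \inf\{c_a(u,t):u\sqsubseteq t,\ (t,\tau)\in R,\ \tau\in C\},$$

$$\Psi(u,\sigma)=\sup_{n>\max\sigma}\Phi\big(u,\{\tau\in\mathcal S_\eta:\tau\cap[1,n)=\sigma\}\big).$$

Here $\inf\emptyset=+\infty$ and $\max\emptyset=0$. These functions have three properties.

(a) If $C$ is compact and $\Psi(u,\sigma)\ge q$ for all $\sigma\in C$, then $\Phi(u,C)\ge q$. Indeed, common strengthening of promises gives $\Phi(u,C_1\cup C_2)=\min_i\Phi(u,C_i)$. For $q'<q$, cover $C$ by finitely many basic neighborhoods on which $\Phi(u,\cdot)>q'$.

(b) $\Phi(v,C)\le w(v)+\liminf_{x\to\infty}\Phi(vx,C)$. Under any promise, every sufficiently large entry costs at most $w(v)$.

(c) If $q<\Phi(v,C)$, then $\{x:\Phi(vx,C)>q\}\in\mathcal F$. Otherwise, every promise would allow a step of zero cost with $\Phi(vx,C)\le q$, giving $\Phi(v,C)\le q$.

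For rational $q$ and $j\in\mathbb N$, put

$$Y(\sigma,v,q)=\{\sigma'\setminus\sigma:\sigma'\in\mathcal S_\eta\text{ properly end-extends }\sigma,\ \Psi(v,\sigma')<q\},$$

$$Y(\sigma,v,q,j)=\bigcup_{x\ge j}Y(\sigma,vx,q),$$

where $x$ ranges over the entries that can follow $v$. Let $\mathcal Y$ consist of those of these countably many families that are escaping. Suppose that $T$ avoids all of them, and put $Z=\{\tau\in\mathcal S_\eta:\tau\cap T=\emptyset\}$. We claim that

$$\Phi(u,Z)\le\Psi(u,\sigma)+\gamma(u,\operatorname{rk}\sigma)\qquad(u\in\mathbb S,\ \sigma\in Z).\tag{6}$$

We argue by induction on the rank of $\sigma$ in $\mathcal S_\eta$. If (6) fails, choose a rational $r$ and numbers $d,\varepsilon>0$ with

$$\Psi(u,\sigma)<r-\varepsilon,\qquad\gamma(u,\operatorname{rk}\sigma)<d,\qquad r+d<\Phi(u,Z).$$

Take $h$ as in (4) for $\rho=\operatorname{rk}\sigma$. Choose a promise $a$ with $h_a\ge h$ for which the infimum defining $\Phi(u,Z)$ exceeds $r+d$. Then

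$$c_a(u,v)+\Phi(v,Z)\ge r+d\qquad\text{for all }v\sqsupseteq u.\tag{7}$$

For $m>\max\sigma$, consider the compact set $C_m=\{\tau\in\mathcal S_\eta:\tau\cap[1,m]=\sigma\cup\{m\}\}$.

The family $Y(\sigma,u,r)$ is not escaping. Otherwise $T$ would avoid it, giving $\sigma'\in Z$ of smaller rank with $\Psi(u,\sigma')<r$. The induction hypothesis would then give $\Phi(u,Z)<r+d$. By (a), there is therefore $n>\max\sigma$ such that

$$\Phi(u,C_m)\ge r\qquad(m\ge n).\tag{8}$$

Next, let $v\sqsupseteq u$ satisfy $c_a(u,v)<\infty$, and put $r_v=r-c_a(u,v)$. The family $Y(\sigma,v,r_v,h_a(v))$ is not escaping either. Otherwise, we would obtain $x\ge h_a(v)$ and $\sigma'\in Z$ of smaller rank with $\Psi(vx,\sigma')<r_v$. The induction hypothesis and (4) would give

$$c_a(u,vx)+\Phi(vx,Z)\le c_a(u,v)+w(v)+r_v+\gamma(vx,\operatorname{rk}\sigma')<r+d,$$

contrary to (7). By (a), there is $n_v\ge n$ such that

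$$\Phi(vx,C_m)\ge r_v\qquad(x\ge h_a(v),\ m\ge n_v).\tag{9}$$

Put $\Phi^*=\min\{\Phi,r\}$, and choose $\varepsilon_v>0$ with $\sum_{v\in\mathbb S}\varepsilon_v<\varepsilon$. At each $v$ as above, apply (b) and (c) to the finitely many sets $C_m$ with $n\le m<n_v$. This gives a promise $b$ stronger than $a$ such that, for all entries $x$,

$$\Phi^*(vx,C_m)\ge\Phi^*(v,C_m)-c_b(v,vx)-\varepsilon_v\qquad(n\le m<n_v).\tag{10}$$

Start from (8), and use (9) or (10) at each step, according as $m\ge n_v$ or $m<n_v$. For every $t\sqsupseteq u$ with $c_b(u,t)<\infty$, we obtain

$$\Phi^*(t,C_m)\ge r-c_b(u,t)-\sum_{u\sqsubseteq v\sqsubset t}\varepsilon_v\qquad(m\ge n).\tag{11}$$

Since $\Psi(u,\sigma)<r-\varepsilon$, there is $(t,\tau)\in R$ with $t\sqsupseteq u$, $\tau\cap[1,n)=\sigma$ and $c_b(u,t)<r-\varepsilon$. If $\tau=\sigma$, then $\Phi(t,Z)=0$, contradicting (7). Otherwise, $\tau\in C_m$ for some $m\ge n$. Then $\Phi(t,C_m)=0$, contradicting (11). This proves (6).

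Because $\dot Y$ is forced to be escaping, every condition $(u,a,r)$ has extensions that force sets with arbitrarily large minima into $\dot Y$. As $a$ and $r$ are arbitrary, $\Psi(u,\emptyset)=0$. Also, $\operatorname{rk}\emptyset=\omega^\eta<\omega^\xi$. By (6) and Lemma 4.1, $\Phi(u,Z)=0$ for every complete $u$. By (5), the conditions forcing a member of $Z$ into $\dot Y$ are dense. □

*Proof of Theorem 4.1* First add Cohen subsets $T_\alpha$, $\alpha<\omega_1$, of $\mathbb N$. Together with the cofinite sets, they generate a filter $\mathcal T$. The extension satisfies the following statement:

$(*)$ For each $\eta<\xi$ and each escaping $Y\subseteq\mathcal S_\eta$, all but countably many $T_\alpha$ avoid $Y$.

Indeed, $Y$ belongs to the extension by countably many of the $T_\alpha$, and the sets avoiding $Y$ form a dense open subset of $2^{\mathbb N}$.

Now iterate forcings $\mathbb P(\mathcal F)$ with finite supports for $\omega_2$ steps. By the usual bookkeeping, we treat every filter base of size at most $\aleph_1$ in the final model. The iteration is ccc, and each treated filter acquires a convergent $(\xi+1)$-sequence. Together with Lemma 2.1, this gives $\mathfrak p_{\xi+1}=2^{\aleph_0}=\aleph_2$.

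We check that $(*)$ holds at every stage. At successor stages, it follows from Lemma 4.2. At limits of uncountable cofinality, $Y$ belongs to an earlier stage.

Let $\lambda$ have countable cofinality, and let $G_\lambda$ be the generic filter at that stage. Let $\dot Y$ name an escaping subfamily of $\mathcal S_\eta$, and suppose that uncountably many $T_\alpha$ fail to avoid its interpretation. Each failure is forced by a member of $G_\lambda$. For some $\lambda'<\lambda$, uncountably many of these failures are therefore forced by members of $G_{\lambda'}$.

At stage $\lambda'$, let $Y'$ consist of the sets forced into $\dot Y$ by some condition whose restriction to $\lambda'$ belongs to $G_{\lambda'}$. This family is escaping. Each such condition is compatible with every member of $G_{\lambda'}$, so none of those uncountably many $T_\alpha$ avoids $Y'$. This contradicts $(*)$ at stage $\lambda'$.

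Finally, suppose that in the last model $\mu_k\to\mathcal T$, with supports in $\mathcal S_\eta$ for some $\eta<\xi$. By Remark 2.1, we may assume that $\min\operatorname{supp}\mu_k\to\infty$. Each $T_\alpha$ meets all but finitely many supports. Hence there is $k_0$ such that uncountably many $T_\alpha$ fail to avoid the escaping family $\{\operatorname{supp}\mu_k:k\ge k_0\}$. This contradicts $(*)$. Therefore $\mathfrak p_\xi=\aleph_1$. □

**Corollary 4.1** *In the model of Theorem 4.1, the following are equivalent for every separable infinite-dimensional Banach space $E$:*

(a) *every sequentially well-posed convex problem on $E$ whose cone has a base of size at most $\aleph_1$ is well-posed;*

(b) $\beta(E)>\xi$.

*In particular, for $\xi=1$, assertion* (a) *holds for $\ell_1$ and for Tsirelson's space $T_1$, and fails for $\ell_2$.*

*Proof* Combine Corollary 3.1, Lemma 2.1, Theorem 4.1 and Example 3.1. □
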